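# A Short Proof of the Diffusion Approximation for Linear Temporal-Difference Learning under Markovian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forzo, Monzio Compagnoni, Russo and Pacchiano (2026) state that linear TD(0) with stepsize $\alpha$ and an associated stochastic differential equation (SDE), both stopped on leaving a ball, agree weakly up to $O(\alpha)$. We give a direct proof based on one identity: each process is the mean ODE plus a linear image of a martingale, up to a pathwise error $O(\alpha)$. One Taylor expansion then gives the estimate, both without stopping and for every ball whose interior contains the ODE path. A scalar normal approximation handles balls that the path exits transversally. This covers all but finitely many radii. We show by example that the published statement can be false at the remaining ones.

## 1. Introduction and related work

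Temporal-difference (TD) learning estimates a value function from one trajectory of a Markov chain. With linear features, its mean behavior follows the ODE (Tsitsiklis & Van Roy, 1997)

$$\dot x_t=b-Ax_t,\qquad x_0=\theta_0. \tag{1}$$

To describe the fluctuations as well, Forzo et al. (2026) propose the model

$$d\Theta_t=(b-A\Theta_t)\,dt+\sqrt\alpha\,B(\Theta_t)\,dW_t,\qquad BB^\top=\Gamma,\qquad \Theta_0=\theta_0, \tag{2}$$

where $\Gamma$ is the long-run covariance of the TD noise. Their main theorem asserts a weak error of order $\alpha$ between TD and (2), both stopped on leaving a ball.

Their argument localizes, removes a Poisson coboundary, and matches two one-step moments under the stationary law. It then invokes the stochastic-modified-equation theorem of Li, Tai & E (2017; 2019), and uses a stability theorem to lift the localization. The imported theorem rests on regularity estimates for the diffusion semigroup. It also concerns unstopped recursions with independent noise, so it does not address the boundary.

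The route taken here starts from a known phenomenon: for smooth test functions, the ODE alone is accurate to order $\alpha$. Li, Tai & E (2019) note this for independent noise. The closest Markovian result is Theorem 1 of Allmeier & Gast (2024). It treats nonlinear recursions confined to a compact set, uniformly in time, by comparing generators and bounding derivatives of the flow. For linear TD, variation of constants makes that comparison unnecessary.

The individual tools are classical. The martingale decomposition goes back to Gordin (1969), and correcting the iterate by a Poisson solution is standard in stochastic approximation (Benveniste et al., 1990; Kushner & Yin, 2003). Transversal exit times are linearized in Ethier & Kurtz (1986, Theorem 11.4.1), and tangential contact is studied by Szczegot (2009). Zhang & Xie (2026) prove sharp Gaussian approximations for weighted Poisson martingales in far greater generality than is needed here. We prove the scalar case directly, by the resampling approach of Chatterjee (2008).

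**Contributions.** We replace moment matching, the imported approximation theorem and the removal of localization by one identity and one Taylor expansion. That proof is Appendix B, and it needs only two derivatives of the test function. We also treat the case in which the ODE reaches the boundary, which the original argument does not analyze. The estimate survives a transversal crossing and can fail otherwise.

## 2. Assumptions and problem setting

**Assumptions.** **(A1)** The state chain $(S_k)$ is finite, irreducible and aperiodic. **(A2)** The features $\phi(s)\in\mathbb R^d$ and the rewards are bounded. Forzo et al. also assume **(A3)**, that all eigenvalues of $A$ have positive real part. Our proof does not use (A3). The initial law of the chain is arbitrary, $\theta_0$ is deterministic, and $\alpha\in(0,1]$.

**Observations.** Each reward $r_{k+1}$ is drawn from a law depending only on $(S_k,S_{k+1})$. Thus $Z_k=(S_k,S_{k+1},r_{k+1})$ is a Markov chain, with kernel $P$ and stationary law $\nu$. By (A1), for some $\lambda\in(0,1)$,

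$$\sup_z\|P^m(z,\cdot)-\nu\|_{\rm TV}\le C\lambda^m. \tag{3}$$

**The recursion.** For $z=(s,s',r)$ and $\gamma\in[0,1)$, TD(0) reads

$$\theta_{k+1}=\theta_k+\alpha H(\theta_k,Z_k),\qquad H(\theta,z)=\bigl(r+\gamma\phi(s')^\top\theta-\phi(s)^\top\theta\bigr)\phi(s).$$

Write $h(\theta)=\mathbb E_\nu H(\theta,Z)=b-A\theta$ and $g_\theta=H(\theta,\cdot)-h(\theta)$.

**The diffusion coefficient.** Define

$$u_\theta=\sum_{m\ge0}P^mg_\theta,\qquad \xi_\theta(z,z')=u_\theta(z')-Pu_\theta(z),\qquad \Gamma(\theta)=\mathbb E_\nu\bigl[\xi_\theta\xi_\theta^\top(Z_0,Z_1)\bigr].$$

The function $g_\theta$ is centered and affine in $\theta$, with bounded coefficients. By (3) the series converges, $u_\theta-Pu_\theta=g_\theta$, and $u_\theta$ and $\xi_\theta$ are also affine with bounded coefficients.

In (2), $B$ may be any globally Lipschitz factor of $\Gamma$, such as the affine one of Forzo et al. To see that one exists, write $\xi_\theta=L(\theta)\zeta$, where $L(\theta)=[I,\theta^{(1)}I,\dots,\theta^{(d)}I]$ and $\zeta$ stacks the coefficients. Then take $B(\theta)=L(\theta)(\mathbb E_\nu\zeta\zeta^\top)^{1/2}$.

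## 3. From one martingale identity to the weak approximation

Fix $T<\infty$. The letter $X$ denotes either process:

- TD, with $X_{k\alpha}=\theta_k$, on the time set $\mathbb T=\alpha\mathbb N_0\cap[0,T]$, whose elements we call *grid times*;
- the SDE, with $X_t=\Theta_t$, on $\mathbb T=[0,T]$.

Given $R$, let $\tau=\inf\{t\in\mathbb T:\|X_t\|>R\}$ and $X^R_t=X_{\tau\wedge t}$.

**Approach.** We compute the expectation of a test function up to $O(\alpha)$, and find that the answer does not depend on which process $X$ is.

**A common representation.** The dynamics enter through the following statement.

**Proposition 3.1 (ODE plus martingale).** *For either process there is a square-integrable martingale $M$, with $M_0=0$, such that pathwise*

$$X_t=x_t+e^{-At}M_t+O(\alpha),\qquad t\in\mathbb T. \tag{4}$$

*For every $t\in\mathbb T$ and every $\mathbb T$-valued stopping time $\sigma\le t$,*

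$$\mathbb EM_\sigma=0,\qquad \mathbb E\|M_\sigma\|^2\le C\alpha,\qquad \mathbb E\Bigl[\frac{\|M_t-M_\sigma\|^2}{t-\sigma};\ \sigma<t\Bigr]\le C\alpha. \tag{5}$$

**Regular radii.** Let $t_*$ be the first time at which $\|x_t\|=R$, with $t_*=\infty$ if there is none. Call $R$ *exceptional* if either

- $R=\|\theta_0\|$, or
- $R>\|\theta_0\|$, $t_*\le T$, and the contact is tangential, meaning $x_{t_*}^\top h(x_{t_*})=0$.

Call $R$ *regular* otherwise. The function $t\mapsto\|x_t\|^2$ is real analytic, so it has finitely many critical values on $[0,T]$. Hence only finitely many radii are exceptional.

**Theorem 3.2 (Weak approximation).** *Assume (A1)–(A2), and let $\varphi\in C^2(\mathbb R^d)$.*

*(i) If $\nabla^2\varphi$ has at most polynomial growth, then*

$$\max_{0\le k\le T/\alpha}\bigl|\mathbb E\varphi(\theta_k)-\mathbb E\varphi(\Theta_{k\alpha})\bigr|\le C_T\,\alpha.$$

*(ii) For every regular $R$,*

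$$\max_{0\le k\le T/\alpha}\bigl|\mathbb E\varphi(\theta^R_k)-\mathbb E\varphi(\Theta^R_{k\alpha})\bigr|\le C_{T,R}\,\alpha.$$

*The constants may depend on the model, $\theta_0$ and $\varphi$, but not on $\alpha$.*

Part (ii) is Theorem 3.3 of Forzo et al., and part (i) is the unlocalized estimate announced at the start of their Section 3. Their theorem is printed with no condition on $R$. In that form it is false.

**Proposition 3.3 (Exceptional radii).** *For each of the two kinds of exceptional radius, there is a TD problem satisfying (A1)–(A3) and a linear $\varphi$ for which the left side of (ii) stays bounded away from zero as $\alpha\to0$.*

### 3.1 Consequences: where the covariance matters

The proof of (i) never uses the identity $BB^\top=\Gamma$. An unstopped weak error of order $\alpha$ therefore does not identify the diffusion coefficient: any Lipschitz $B$ achieves it, including $B=0$.

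The covariance does matter at a crossing. Formulas (7) and (10) below show that, near time $t_*$, the stopped expectation contains a term of order $\sqrt\alpha$ whose coefficient depends on $\Gamma$. This is why that case, and only that case, calls for a normal approximation.

## 4. Scope and conclusion

For linear TD, the weak diffusion approximation follows from variation of constants and Taylor's formula. It needs neither localization nor stability of $A$. Stopping preserves the rate at every regular radius.

**Limitations and extensions.** The constants are not uniform in $T$, and may blow up near an exceptional radius. The identity (4) relies on the drift being affine. Some smoothness of $\varphi$ is also necessary. With one state, $\phi=1$, $\gamma=0$, zero reward and $\theta_0=1$, we have $\theta_k=(1-\alpha)^k$ and $\Theta_t=e^{-t}$. The continuous function $|\theta-e^{-1}|^{1/2}$ then gives an error of order $\sqrt\alpha$ at $k=1/\alpha$.

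## Appendix A. Notation and roadmap

Constants $C$ are deterministic and independent of $\alpha$ and of all time indices. The symbol $O(y)$ denotes a quantity of norm at most $Cy$. We write $y_+=\max(y,0)$, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

Appendix B proves Proposition 3.1, Theorem 3.2(i), and Theorem 3.2(ii) when the ODE does not reach the sphere. Appendix C treats a crossing, and Appendix D proves Proposition 3.3.

We use optional stopping, the Burkholder–Davis–Gundy inequality, and the standard moment bound for SDEs with Lipschitz coefficients: $\mathbb E\sup_{t\le T}\|\Theta_t\|^p\le C_p$, uniformly in $\alpha\le1$. Appendix C also uses two textbook facts.

- **Efron–Stein** (Boucheron et al., 2013, Theorem 3.1). Let $F\in L^2$ be a function of finitely many independent variables, and let $\mathbb E_j$ integrate out the $j$th. Then $\operatorname{Var}F\le\sum_j\|F-\mathbb E_jF\|_2^2$.
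- **Stein's equation** (Chen et al., 2011, Lemma 2.4, rescaled). Let $\psi$ be 1-Lipschitz, $\omega>0$ and $G\sim\mathcal N(0,1)$. The equation $\omega^2f'(y)-yf(y)=\psi(y)-\mathbb E\psi(\omega G)$ has a solution with $|f'|\le1/\omega$ and $\operatorname{Lip}(f')\le2/\omega^2$.

## Appendix B. Proof of the weak approximation

### B.1 Proof of Proposition 3.1

*Step 1: TD.* Since $1+\|\theta_{k+1}\|\le(1+C\alpha)(1+\|\theta_k\|)$, the iterates are deterministically bounded for $k\le T/\alpha$. Hence $\theta_{k+1}-\theta_k=O(\alpha)$. Put

$$y_k=\theta_k+\alpha u_{\theta_k}(Z_k)-x_{k\alpha}.$$

Using $g_\theta-u_\theta=-Pu_\theta$, $u_{\theta_{k+1}}=u_{\theta_k}+O(\alpha)$ and $x_{(k+1)\alpha}=x_{k\alpha}+\alpha h(x_{k\alpha})+O(\alpha^2)$, we get

$$y_{k+1}=(I-\alpha A)y_k+\alpha\,\xi_{\theta_k}(Z_k,Z_{k+1})+O(\alpha^2).$$

Multiply by $e^{A(k+1)\alpha}$ and sum over $k<n$. Since $e^{A\alpha}(I-\alpha A)=I+O(\alpha^2)$ and $y_0=O(\alpha)$, this gives $e^{An\alpha}y_n=M_{n\alpha}+O(\alpha)$, where

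$$M_{n\alpha}=\alpha\sum_{k<n}e^{Ak\alpha}\,\xi_{\theta_k}(Z_k,Z_{k+1}).$$

This is (4). By the definition of $\xi$, $M$ is a martingale for the filtration of $(Z_n)$, with increments $O(\alpha)$.

*Step 2: the SDE.* Variation of constants gives (4) with no error term and

$$M_t=\sqrt\alpha\int_0^te^{As}B(\Theta_s)\,dW_s.$$

*Step 3: moments.* In both cases the compensator $\langle M\rangle$ of $\|M\|^2$ satisfies $\langle M\rangle_t-\langle M\rangle_s\le\alpha K(t-s)$. Here $K=C$ for TD and $K=C(1+\sup_{s\le T}\|\Theta_s\|^2)$ for the SDE, so $\mathbb EK^2\le C$. Optional stopping gives the first two claims of (5). It also gives

$$\mathbb E\bigl[\|M_t-M_\sigma\|^2\mid\mathcal F_\sigma\bigr]\le\alpha(t-\sigma)\,\mathbb E[K\mid\mathcal F_\sigma],$$

which implies the third. ∎

### B.2 Proof of Theorem 3.2 without a crossing

*Part (i).* By Taylor's formula, for some $p$,

$$\varphi(X_t)=\varphi(x_t)+\nabla\varphi(x_t)^\top(X_t-x_t)+O\bigl((1+\|X_t\|^p)\|X_t-x_t\|^2\bigr).$$

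By (4) and (5), the linear term has mean $O(\alpha)$. So does the remainder. For TD this is because $X_t$ is bounded. For the SDE it follows from Cauchy–Schwarz and $\mathbb E\|M_t\|^4\le C\alpha^2\mathbb EK^2$. Thus both processes satisfy

$$\mathbb E\varphi(X_t)=\varphi(x_t)+O(\alpha), \tag{6}$$

and (i) follows.

*Part (ii), when $R<\|\theta_0\|$ or $t_*>T$.* If $R<\|\theta_0\|$, both processes stop at time $0$. Otherwise both stopped processes stay in the ball of radius $R+C\alpha$. We may therefore assume, here and in Appendix C, that $\varphi$ has compact support.

If $t_*>T$, then $\delta=R-\max_{s\le T}\|x_s\|$ is positive. With $\sigma=\tau\wedge t$, (4) and (5) give

$$\mathbb P(\tau\le t)\le\delta^{-2}\,\mathbb E\|X_\sigma-x_\sigma\|^2\le C\alpha.$$

Hence (6) also holds for $X^R_t$. ∎

## Appendix C. Transversal crossing of the boundary

The remaining regular radii satisfy $R>\|\theta_0\|$, $0<t_*\le T$ and $x_{t_*}^\top h(x_{t_*})>0$. Choose $t_1>t_*$ such that $\|x_s\|>R$ on $(t_*,t_1]$. Define

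$$\kappa(s)=\frac{\|x_s\|^2-R^2}{s-t_*},\qquad \ell(s)=\frac{2e^{-A^\top s}x_s}{\kappa(s)},\qquad \ell=\ell(t_*).$$

By transversality, $\kappa$ extends to a smooth positive function on $[0,t_1]$, so $\ell(\cdot)$ is Lipschitz there. The linearized time remaining until exit is

$$D_s=t_*-s-\ell^\top M_s.$$

### C.1 Reduction to one scalar variable

**Lemma C.1 (Stopped expectation).** *For a grid time $t\le t_1$, put $\bar t=t\wedge t_*$ and $\beta_t=\nabla\varphi(x_{\bar t})^\top h(x_{\bar t})$. For either process,*

$$\mathbb E\varphi(X^R_t)=\varphi(x_{\bar t})+\beta_t\bigl(t_*-\bar t-\mathbb E(D_t)_+\bigr)+O(\alpha). \tag{7}$$

*Proof.* Let $\sigma=\tau\wedge t$ and $\varepsilon=\sqrt\alpha+\|M_\sigma\|$. By (4), $\varepsilon$ is bounded. By (5), $\mathbb E\varepsilon^2\le C\alpha$.

*Step 1: locating the exit.* Squaring (4) gives

$$\frac{R^2-\|X_\sigma\|^2}{\kappa(\sigma)}=t_*-\sigma-\ell(\sigma)^\top M_\sigma+O(\varepsilon^2). \tag{8}$$

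The overshoot at exit is $O(\alpha)$. So the left side is always at least $-C\alpha$, and it is $O(\alpha)$ if $\sigma<t$. Hence $\sigma\le t_*+C\varepsilon$ always, and $\sigma\ge t_*-C\varepsilon$ if $\sigma<t$. In particular, $\sigma-\bar t=O(\varepsilon)$.

The bound $\sigma\ge t_*-C\varepsilon$ also holds if $D_\sigma<0$, by the definition of $D$. So whenever $\sigma<t$ or $D_\sigma<0$, we have $\ell(\sigma)=\ell+O(\varepsilon)$, and the right side of (8) is $D_\sigma+O(\varepsilon^2)$. Therefore

$$D_\sigma\ge-C\varepsilon^2\ \text{ always},\qquad |D_\sigma|\le C\varepsilon^2\ \text{ if }\sigma<t. \tag{9}$$

*Step 2: removing the stopping.* If $\sigma=t$, then (9) gives $|D_\sigma-(D_t)_+|\le C\varepsilon^2$. If $\sigma<t$, then (9) and the inequality $(y-a)_+\le y^2/(4a)$, with $a=t-\sigma$, give

$$|D_\sigma-(D_t)_+|\le2|D_\sigma|+(D_t-D_\sigma)_+\le C\varepsilon^2+\frac{|\ell^\top(M_t-M_\sigma)|^2}{4(t-\sigma)}.$$

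By (5), it follows that $\mathbb E\sigma=t_*-\mathbb ED_\sigma=t_*-\mathbb E(D_t)_++O(\alpha)$.

*Step 3: Taylor expansion.* By (4) and $\sigma-\bar t=O(\varepsilon)$,

$$\varphi(X_\sigma)=\varphi(x_{\bar t})+\beta_t(\sigma-\bar t)+\nabla\varphi(x_{\bar t})^\top e^{-A\bar t}M_\sigma+O(\varepsilon^2).$$

Taking expectations proves (7). ∎

### C.2 The scalar variable is nearly Gaussian

Let $v(t)=\int_0^t\ell^\top e^{As}\,\Gamma(x_s)\,e^{A^\top s}\ell\,ds$ and $G\sim\mathcal N(0,1)$.

**Lemma C.2 (Normal approximation).** *For either process, uniformly over grid times $t\ge t_*/2$ and 1-Lipschitz functions $\psi$,*

$$\mathbb E\psi(\ell^\top M_t)=\mathbb E\psi\bigl(\sqrt{\alpha v(t)}\,G\bigr)+O(\alpha). \tag{10}$$

*Proof.* It suffices to consider small $\alpha$.

*Step 1: freezing the coefficients.* In the sum or integral defining $M_t$, replace $X_s$ by $x_s$. The coefficients are Lipschitz and $\mathbb E\|X_s-x_s\|^2\le C\alpha$. By orthogonality of martingale increments, $M_t$ changes by $O(\alpha)$ in $L^2$. For the SDE, $\ell^\top M_t$ becomes exactly $\mathcal N(0,\alpha v(t))$, which proves (10).

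For TD, with $n=t/\alpha$, it becomes

$$N=\sum_{k=1}^n\eta_k,\qquad \eta_{k+1}=\alpha\,\ell^\top e^{Ak\alpha}\xi_{x_{k\alpha}}(Z_k,Z_{k+1})=O(\alpha).$$

By (3),

$$\omega^2:=\mathbb EN^2=\alpha^2\sum_{k<n}\bigl(v'(k\alpha)+O(\lambda^k)\bigr)=\alpha v(t)+O(\alpha^2).$$

Thus $\omega=\sqrt{\alpha v(t)}+O(\alpha)$, and it remains to compare $N$ with $\omega G$.

The function $v$ is nondecreasing and real analytic, with $v(0)=0$. If $v\equiv0$, then $N$ and $\omega G$ are both $O(\alpha)$ in $L^2$, and we are done. Otherwise $v(t)\ge v(t_*/2)>0$, so $\omega^2\ge\alpha/C$.

*Step 2: resampling.* Generate the chain from independent inputs $U_0,\dots,U_n$. Here $U_0=Z_0$. For $k\ge1$, the input $U_k$ lists an independent draw of (next state, reward) for every state, and $Z_k$ reads the entry at $S_k$. Let $\mathbb E_j$ integrate out $U_j$, and put $\Delta_j=I-\mathbb E_j$. The $\Delta_j$ are commuting orthogonal projections in $L^2$, and $\mathbb E_k\eta_k=0$.

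Resampling $U_j$ leaves $Z_k$ unchanged for $k<j$. Afterwards the two state chains move independently until they meet, and together from then on. Some power of the transition matrix has positive entries, so the meeting time has a geometric tail. Consequently, for some $\rho\in(0,1)$,

$$\|\Delta_j\eta_k\|_2\le C\alpha\rho^{2|k-j|},\qquad\text{and hence}\qquad\|\Delta_jN\|_2\le C\alpha. \tag{11}$$

Set $V=\sum_i\eta_i\Delta_iN=\sum_{i,k}\eta_i\Delta_i\eta_k$. Since $\Delta_i\eta_i=\eta_i$, we have $\mathbb EV=\omega^2$. To bound the variance of $V$, note that for bounded $F_1,F_2$,

$$\|\Delta_j(F_1F_2)\|_2\le\|F_1F_2-\mathbb E_jF_1\,\mathbb E_jF_2\|_2\le\|F_2\|_\infty\|\Delta_jF_1\|_2+\|F_1\|_\infty\|\Delta_jF_2\|_2.$$

So $\|\Delta_j(\eta_i\Delta_i\eta_k)\|_2\le C\alpha^2(\rho^{2|i-j|}+\rho^{2|k-j|})$. The same norm is also at most $\|\eta_i\Delta_i\eta_k\|_2\le C\alpha^2\rho^{2|k-i|}$. The geometric mean of the two bounds gives

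$$\|\Delta_jV\|_2\le C\alpha^2\sum_{i,k}\rho^{|k-i|}\bigl(\rho^{|i-j|}+\rho^{|k-j|}\bigr)\le C\alpha^2.$$

By Efron–Stein, $\operatorname{Var}V\le C(n+1)\alpha^4\le C\alpha^3$.

*Step 3: Stein's equation.* Let $f$ solve Stein's equation for $\psi$ and $\omega$. Since $\mathbb E_i\eta_i=0$, Taylor's formula and (11) give

$$\mathbb E[Nf(N)]=\sum_i\mathbb E\bigl[\eta_i\bigl(f(N)-f(\mathbb E_iN)\bigr)\bigr]=\mathbb E[Vf'(N)]+O(n\alpha^3/\omega^2).$$

Therefore

$$|\mathbb E\psi(N)-\mathbb E\psi(\omega G)|=\bigl|\mathbb E[\omega^2f'(N)-Nf(N)]\bigr|\le\frac{\sqrt{\operatorname{Var}V}}{\omega}+\frac{C\alpha^2}{\omega^2}\le C\alpha.\qquad∎$$

### C.3 End of the proof of Theorem 3.2(ii)

Since $\varphi$ is bounded, we may assume $\alpha\le(t_1-t_*)/2$. Let $t$ be a grid time.

If $t\le t_*/2$, apply Appendix B.2 with horizon $t_*/2$.

If $t_*/2\le t\le t_1$, insert (10) into (7), with $\psi(y)=(t_*-t-y)_+$. Up to $O(\alpha)$, the result is the same for TD and for the SDE.

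If $t>t_1$, let $t'$ be the last grid time not exceeding $t_1$. Then $t'\ge(t_*+t_1)/2$, so $\|x_{t'}\|\ge R+\delta$ for a fixed $\delta>0$. Hence

$$\mathbb P(X^R_t\ne X^R_{t'})\le\mathbb P(\tau>t')\le\mathbb P(\|X_{t'}-x_{t'}\|\ge\delta)\le C\alpha,$$

and the previous case applies at $t'$. ∎

## Appendix D. Failure at exceptional radii

*Proof of Proposition 3.3.* Both examples have $\gamma=0$ and $T=1$.

**Starting on the sphere.** Take one state, $\phi=1$, fair rewards $\pm1$, and $\theta_0=R=1$. Then $A=1$, $b=0$ and $\Gamma=1$. The iterates $\theta_{k+1}=(1-\alpha)\theta_k+\alpha r_{k+1}$ never leave $[-1,1]$, so $\mathbb E\theta_k^R=(1-\alpha)^k$. The nondegenerate diffusion leaves immediately, so $\Theta^R\equiv1$. For $\varphi(\theta)=\theta$, the error tends to $1-e^{-1}$.

**Tangential contact.** Take the states $0,1,2,3$, with $S_0=0$. From state $0$, the chain follows the loop $0\to1\to0$ or the loop $0\to2\to3\to0$, with equal probability. It is irreducible and aperiodic, with stationary law $(2,1,1,1)/5$. In $\mathbb R^2$, set

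$$\phi(0)=\sqrt2\,e_1,\qquad\phi(1)=2e_2,\qquad\phi(2)=e_1,\qquad\phi(3)=\sqrt6\,e_2,$$

$$\theta^\star=\bigl(\tfrac32,-\tfrac94\bigr),\qquad r(s)=\phi(s)^\top\theta^\star,\qquad\theta_0=\theta^\star+(1,1),\qquad R^2=8.$$

Then $A=\operatorname{diag}(1,2)$, and $g_\theta=(A-\phi\phi^\top)(\theta-\theta^\star)$ sums to zero around each loop. So the sums

$$\sum_{k<n}\xi_\theta(Z_k,Z_{k+1})=\sum_{k<n}g_\theta(Z_k)+u_\theta(Z_n)-u_\theta(Z_0)$$

are bounded in $n$. Under stationarity their covariance is $n\Gamma(\theta)$, which forces $\Gamma\equiv0$.

It follows that $\Theta_t=x_t=\theta^\star+(p,p^2)$ with $p=e^{-t}$. For $p\in[0,1]$ and $w=p-\frac12$,

$$\|\theta^\star+(p,p^2)\|^2=8-w^2\bigl(3-(1+w)^2\bigr)\le8, \tag{12}$$

with equality only at $w=0$. The SDE thus starts strictly inside the ball, touches the sphere at time $\log2$, and never leaves.

For TD, write $\theta_k=\theta^\star+(p_k,q_k)$ and let $\alpha$ be small. The two loops multiply $(p_k,q_k)$ coordinatewise by

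$$(1-2\alpha,\ 1-4\alpha)\qquad\text{and}\qquad\bigl((1-2\alpha)(1-\alpha),\ 1-6\alpha\bigr).$$

Each loop therefore multiplies $q_k/p_k^2$ by at most $1-4\alpha^2$. Let $m$ be the first return to state $0$ with $p_m\le\frac12$. Then $p_m=\frac12+O(\alpha)$ and $m\alpha=\log2+O(\alpha)$. At least $m/3$ loops have been completed, so $q_m\le p_m^2-c\alpha$ for a constant $c>0$. By (12),

$$\|\theta_m\|^2\ge8-O(\alpha^2)+2\bigl(\tfrac94-p_m^2\bigr)c\alpha>8.$$

Every TD path is thus stopped by step $m$. Since $p_k$ is nonincreasing, its stopped value is at least $\frac12-O(\alpha)$. With $\varphi$ the first coordinate, the error at $k=\lfloor1/\alpha\rfloor$ is at least $\frac12-e^{-1}-O(\alpha)$. ∎
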